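# What particle learning computes: missing information and the degeneracy of on-line Bayesian filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle filters that refresh a static parameter by a Gibbs step on sufficient statistics, such as Storvik's filter and particle learning, have a constant cost per observation. They are believed, on numerical grounds, to degenerate. For strongly mixing models, we determine what they compute once the number $t$ of observations exceeds the number $N$ of particles by any power of $N$. Let $I$ be the Fisher information per observation and $M$ the missing information. The output is asymptotically Gaussian with precision $t(I+M)$, whereas the posterior has precision $tI$. Its centre undergoes a phase transition in the range $t=O(N^2)$. If $I-M$ is positive definite, the estimation error is Gaussian with precision $t(I-M)$. Otherwise the rate $\sqrt t$ is lost, and the output becomes singular with respect to the posterior. At longer horizons the centre settles at $\theta_0+b/N+o(1/N)$, where $\theta_0$ is the true value and $b$ is explicit. When $b\neq0$, the filter is therefore inconsistent for every large fixed $N$. We also obtain the first-order error of the estimated log evidence.

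## 1. Introduction

### 1.1 Objectives

Consider a latent Markov chain $(x_t)_{t\ge0}$ with initial law $\mu$ and transition density $f_\theta(x_t|x_{t-1})$, observed through densities $g_\theta(y_t|x_t)$. The parameter has prior density $p(\theta)$. One wishes to track the posterior $\pi_t(\theta)=p(\theta|y_{1:t})$ and the evidence $p(y_{1:t})$ as data arrive.

The SMC$^2$ algorithm of Chopin, Jacob and Papaspiliopoulos (2013) does this at a cumulative cost of order $t^2$. When $p(\theta|x_{0:t},y_{1:t})$ depends on a sufficient statistic, there is a cheaper option: attach the statistic to each particle and redraw $\theta$ at every step (Gilks and Berzuini, 2001; Fearnhead, 2002; Storvik, 2002; Carvalho et al., 2010). The case made for SMC$^2$ against these filters rests on experiments suggesting that they degenerate, perhaps slowly. Our objective is to identify the limit and the rate of this degeneracy.

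### 1.2 State of the art

The closest work is the collection of discussions by Chopin et al. (2010), which draws attention to the absence of formal results. It contains an exact variance calculation for a toy system with uniform weights and no parameter, where $N$ must grow in proportion to $t$. Kantas et al. (2015) find in simulations that the reported posterior variance becomes too small. Jacob (2015) reviews the question.

More is known when $\theta$ is fixed. Particle estimates of additive path functionals have bias $O(t/N)$ and asymptotic variance of order $t^2/N$ (Del Moral, 2004; Poyiadjis et al., 2011). The likelihood estimate is asymptotically log-normal when $t$ is proportional to $N$ (Bérard et al., 2014). Under rapid mixing, genealogies converge to Kingman's coalescent (Koskela et al., 2024).

These results do not apply here, because the sufficient statistic never forgets its past and it feeds back into the dynamics. An error in the statistic shifts the values of $\theta$, which shift the states simulated next, which are added to the statistic.

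### 1.3 Proposed analysis

We show that for $t\ge N^{1+\epsilon}$ the population behaves like a single stochastic on-line EM recursion with step size $1/t$; see Cappé and Moulines (2009) for on-line EM. The gain of the feedback loop is the fraction of missing information. The consequences for $N^{1+\epsilon}\le t=o(N^2)$ are as follows.

| | Precision reported | Precision attained by the centre |
|---|---|---|
| Exact posterior | $tI$ | $tI$ |
| Filter, $I-M$ positive definite | $t(I+M)$ | $t(I-M)$ |
| Filter, otherwise | $t(I+M)$ | $o(t)$ |

A transition at gain $1/2$ is familiar from stochastic approximation and urn models (Janson, 2004). The main task is to derive the recursion from the interacting system. For this we follow one or two tagged lineages, an idea borrowed from branching processes (Harris and Roberts, 2017) and related to the second-moment expansion of Cérou et al. (2011).

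### 1.4 Plan, notations

Section 2 gives the assumptions and the algorithms, Section 3 the results, Section 4 an example, and Section 5 some extensions. The proofs are in the appendices.

We write $m(F)$ for the integral of $F$ against $m$, and $|z|_I^2=z^\top Iz$. The positive constants $c,C$ do not depend on $N$ or on time. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$. We write $Y\prec z$, or $Y=O_\prec(z)$, if $|Y|\le z\log^CN$ w.o.p. for some $C$.

## 2. Preliminaries

### 2.1 Assumptions and information matrices

The data are generated by the model at $\theta_0$, and $\mu$ does not depend on $\theta$.

**(H1)** The set $\Theta\subset\mathbb R^d$ is compact and convex, with $\theta_0$ in its interior. The prior density is positive and Lipschitz. The densities $f_\theta$ and $g_\theta$, taken with respect to fixed probability measures, lie between two positive constants.

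**(H2)** For a bounded vector-valued function $T$ and a $C^3$ function $\phi$ with $\phi(\theta_0)=0$,
$$f_\theta(x'|x)g_\theta(y|x')=f_{\theta_0}(x'|x)g_{\theta_0}(y|x')\exp\{\phi(\theta)\cdot T(x,x',y)\}.$$

This is a curved exponential family, with the normalising term treated as a constant coordinate of $T$. It covers, for instance, smoothly parametrised models with finitely many states and symbols. Put $T_t=T(x_{t-1},x_t,y_t)$ and $S_t=\sum_{s\le t}T_s$. The complete-data posterior is
$$p(\theta|S_t)=\frac{p(\theta)e^{\phi(\theta)\cdot S_t}}{B(S_t)},\qquad B(S)=\int p(\theta)e^{\phi(\theta)\cdot S}\,d\theta .$$

Let $\Phi$ be the Jacobian of $\phi$ at $\theta_0$. For the stationary two-sided model at $\theta_0$, with $y=(y_j)_{j\in\mathbb Z}$, define
$$\bar T=\mathbb ET_0,\qquad \Sigma=\sum_j\mathrm{Cov}(T_0,T_j),\qquad \Gamma=\sum_j\mathbb E\,\mathrm{Cov}(T_0,T_j|y),$$
$$J=\Phi^\top\Sigma\Phi,\qquad M=\Phi^\top\Gamma\Phi,\qquad I=J-M .$$
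These are the complete, missing and observed information per observation (Louis, 1982).

Let $\ell_t(\theta)=\log\{p(y_{1:t}|\theta)/p(y_{1:t}|\theta_0)\}$. Under (H1) and (H2), $\ell_t/t$ converges almost surely and uniformly to a continuous function $\ell$ (Cappé et al., 2005, Chapter 12).

**(H3)** $\ell(\theta)<0$ for $\theta\ne\theta_0$, and $I$ is positive definite.

The eigenvalues of $J^{-1}M$ are the fractions of missing information. We denote the largest by $\lambda\in[0,1)$. Note that $\lambda<1/2$ if and only if $I-M$ is positive definite.

### 2.2 Particle filters with sufficient statistics

Both algorithms propagate a probability measure $m_t$ on paths $x_{0:t}$, although only $(x_t,S_t)$ needs to be stored. Operations involving $i$ are performed independently for $i\in1:N$.

---
Set $m_0=\mu$. At time $t\geq1$:

**(a)** Draw a parent path $\xi^i=x^i_{0:t-1}$ from $m_{t-1}$, and draw $\theta^i$ from $p(\theta|S_{t-1}(\xi^i))$.

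**(b)** *Storvik's filter.* Draw $x^i\sim f_{\theta^i}(\cdot|x_{t-1}^i)$. Set $w^i=g_{\theta^i}(y_t|x^i)$ and $\Lambda^i=\delta_{(\xi^i,x^i)}$.

*Particle learning.* Set $w^i=p(y_t|x^i_{t-1},\theta^i)$. Let $\Lambda^i$ be the law of $(\xi^i,x)$, where $x\sim p(x_t|x^i_{t-1},y_t,\theta^i)$.

**(c)** Set $m_t=\sum_iw^i\Lambda^i/\sum_iw^i$.

---

The evidence estimate $\hat p(y_{1:t})$ is the product of the successive average weights. The posterior approximation is
$$\hat\pi_t(\theta)=\int p(\theta|S_t(\xi))\,m_t(d\xi),$$
which is the law from which the next $\theta$-particles are drawn. Its mean is denoted by $\tilde\theta_t$.

The results distinguish the two algorithms only through a random variable $\chi$ of the stationary model:
$$\chi=\frac{p(x_0|y)}{p(x_0|y_{-\infty:-1})}\ \text{ (Storvik)},\qquad \chi=\frac{p(x_0|y)}{p(x_0|y_{-\infty:0})}\ \text{ (particle learning)}.$$
We put
$$\gamma=\mathbb E\chi\ge1,\qquad \beta=\sum_j\mathbb E\,\mathrm{Cov}(\chi,T_j|y),\qquad b=-I^{-1}\Phi^\top\beta. \tag{1}$$

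## 3. Behaviour when observations outnumber particles

Assume (H1)–(H3) and fix $\epsilon>0$. Let $N\to\infty$, and let $t=t_N\ge N^{1+\epsilon}$. No upper bound on $t$ is imposed unless stated. Probabilities refer jointly to the data and the algorithm.

### 3.1 Shape of the output

**Theorem 1.** *In probability,*
$$\big\|\hat\pi_t-\mathcal N\big(\tilde\theta_t,\{t(I+M)\}^{-1}\big)\big\|_{\rm TV}\to0 .$$

The exact posterior is asymptotically Gaussian with covariance $(tI)^{-1}$ and is centred within $O_P(t^{-1/2})$ of $\theta_0$. The filter thus reports the uncertainty that would be correct if the states had been observed.

### 3.2 Location of the output

**Theorem 2.**

*(a) If $\lambda<1/2$ and $t=O(N^2)$, then*
$$\sqrt t\,\big(\tilde\theta_t-\theta_0-b/N\big)\Rightarrow\mathcal N\big(0,(I-M)^{-1}\big).$$

*(b) If $\lambda\ge1/2$ and $t=O(N^2)$, then $\sqrt t\,|\tilde\theta_t-\theta_0|\to\infty$ and $\|\hat\pi_t-\pi_t\|_{\rm TV}\to1$ in probability. Let $\lambda_-$ be the smallest eigenvalue of $J^{-1}M$ in $[1/2,1)$. For every $\eta>0$, with probability tending to one,*
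$$N^{-\eta}(t/N)^{\lambda_--1/2}\le\sqrt t\,|\tilde\theta_t-\theta_0|\le N^{\eta}(t/N)^{\lambda-1/2}.$$

*(c) For any $\lambda$, let $\alpha_\star=\max\{2,\,1+1/(2-2\lambda)\}$. If $t\ge N^{\alpha_\star+\epsilon}$, then $N(\tilde\theta_t-\theta_0)\to b$ in probability. Moreover, for some $c>0$,*
$$\mathbb P\Big(\limsup_{s\to\infty}|\tilde\theta_s-\theta_0-b/N|\le N^{-1-c}\Big)\to1,$$
*where $N$ is held fixed inside the probability.*

The exponents in (b) match whenever only one distinct eigenvalue lies in $[1/2,1)$, and in particular when $d=1$. By (c), if $b\ne0$ and $N$ is large and fixed, then with high probability the filter does not converge to the true parameter.

### 3.3 Evidence

**Theorem 3.** *In probability,*
$$\frac Nt\log\frac{\hat p(y_{1:t})}{p(y_{1:t})}\to-\frac{\gamma-1}2 .$$

When $\gamma>1$, this error dominates the term $(d/2)\log t$ by which the evidence penalises model dimension.

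### 3.4 Formal justification

A path is *alive* at time $s$ if it is a one-step extension of one of the $N$ parents drawn at that time. The initial segments of an alive path were alive at the corresponding times. Define
$$e_s=S_s/s-\bar T,\qquad \vartheta(e)=J^{-1}\Phi^\top e,\qquad A=\Gamma\Phi J^{-1}\Phi^\top,\qquad \hat Z_s=\frac{\hat p(y_{1:s})}{p(y_{1:s}|\theta_0)} .$$
To first order, $\theta_0+\vartheta(e_s)$ is the parameter value favoured by a path. The non-zero eigenvalues of $A$ are those of $J^{-1}M$.

Fix $u\in(0,1/100)$, and put $\delta=(1-\lambda)u/200$ and $s_1=\lceil N^{1+u}\rceil$. The first proposition brings the whole population within $o(N^{-1/2})$ of the truth. At that distance, differences in $\theta$ hardly affect survival over $N$ steps.

**Proposition 4.** *With probability tending to one, every path alive at time $s_1$ satisfies $|e_{s_1}|\le N^{-1/2-2\delta}$, and $|\log\hat Z_{s_1}|\le N^{2u}$.*

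The second describes the subsequent motion. Let $\mathcal G_a$ be generated by the data and the algorithm up to time $a$.

**Proposition 5.** *Let $a\ge s_1$ and $\tau=a+n$, where $n$ is between one third of $\min(aN^{-u/4},N^4)$ and that minimum. Condition on $\mathcal G_a$, and suppose that every path alive at time $a$ has $|e_a|\le N^{-1/2-\delta}$.*

*Then the values of $S_\tau$ over the paths alive at time $\tau$ have diameter $\prec\sqrt N$. Simultaneously for all these paths,*
$$S_\tau-S_a=n\Big(\bar T+Ae_a-\frac\beta N\Big)+\sqrt n\,\zeta+O_\prec\Big\{nN^{-\delta}\Big(|e_a|+\frac1{\sqrt a}+\frac1N\Big)\Big\}, \tag{2}$$
$$\log\frac{\hat Z_\tau}{\hat Z_a}=\log\frac{B(S_\tau)}{B(S_a)}-\frac{(\gamma-1)n}{2N}+O_\prec(nN^{-1-\delta}). \tag{3}$$
*Here $\zeta$ is $\mathcal G_\tau$-measurable. Its conditional mean is zero, its conditional covariance is $\Sigma+o(1)$, and its conditional sub-Gaussian norm is at most $\log^CN$. All bounds are uniform in $a$ and in the conditioning.*

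Appendix A collects tools. Appendices B and C prove the propositions, and Appendix D deduces the theorems.

## 4. Illustration

Let $x_t\in\{0,1\}$. With known probability $\kappa$ the chain keeps its value, and otherwise it is redrawn from the Bernoulli$(\theta)$ law. The observation is $x_t$, flipped with known probability $\alpha\in(0,1/2)$. The assumptions hold when $\Theta$ is a compact subinterval of $(0,1)$.

Take first $\kappa=0$, and put $p=\alpha+\theta_0(1-2\alpha)$. Then
$$J=\frac1{\theta_0(1-\theta_0)},\qquad I=\frac{(1-2\alpha)^2}{p(1-p)},\qquad\lambda=\frac{\alpha(1-\alpha)}{p(1-p)}.$$
For $N^{1+\epsilon}\le t=o(N^2)$ and $\lambda<1/2$, the reported 95% interval has limiting coverage $\mathbb P\{|\mathcal N(0,1)|\le1.96\sqrt{1-2\lambda}\}$. At $\theta_0=1/2$ this is 88% for $\alpha=0.05$ and 70% for $\alpha=0.1$. The coverage tends to zero as soon as $\alpha\ge(1-2^{-1/2})/2\approx0.146$.

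For Storvik's filter with $\kappa=0$ we have $\chi=g(y_0|x_0)/p(y_0)$, and (1) gives
$$b=\lambda(2\theta_0-1).$$

For particle learning, $b=0$ when $\kappa=0$, but dependence restores the bias. Let $v=\mathrm{Var}(x_0|y_{-\infty:0})$, and let $\psi$ be the difference between the values of $\chi$ at $x_0=1$ and $x_0=0$. The smoothing probability of $x_0=1$ exceeds the filtering probability by $v\psi$, and $\mathbb E(\psi|y_{-\infty:0})=0$. Conditional covariance with the complete score acts as differentiation in $\theta$, so
$$\Phi^\top\beta=\mathbb E(\psi^2\partial_\theta v+v\psi\,\partial_\theta\psi).$$
Substituting $\psi=\kappa\{g(y_1|1)-g(y_1|0)\}/p(y_1)+O(\kappa^2)$ gives
$$b=\kappa^2\lambda(3\lambda-2)(2\theta_0-1)+O(\kappa^3),$$
with $\lambda$ evaluated at $\kappa=0$. Both algorithms can therefore be inconsistent in a two-state model.

## 5. Extensions

Averaging independent runs does not repair the centre. Appendix C splits $\Phi^\top\zeta$ into a data term with covariance $I$ and a simulation term with covariance $M$, and only the latter is averaged. Under the conditions of Theorem 2(a) with $d=1$, the same proof gives limiting variance $(I+M/K)/(I^2-M^2)$ for the mean of $K$ runs. If $M>0$, this stays above $1/I$ as $K\to\infty$.

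Some questions remain open. We do not treat horizons $t=N^{1+o(1)}$, unbounded statistics, or resampling schemes other than the multinomial one. We expect the upper exponent in Theorem 2(b) to be exact also when $\lambda_-<\lambda$, but have not proved it.

## References

Bérard, J., Del Moral, P. and Doucet, A. (2014). A lognormal central limit theorem for particle approximations of normalizing constants. *Electron. J. Probab.*, 19(94).

Cappé, O. and Moulines, E. (2009). On-line expectation-maximization algorithm for latent data models. *J. R. Statist. Soc. B*, 71:593–613.

Cappé, O., Moulines, E. and Rydén, T. (2005). *Inference in Hidden Markov Models*. Springer.

Carvalho, C., Johannes, M., Lopes, H. and Polson, N. (2010). Particle learning and smoothing. *Statist. Sci.*, 25:88–106.

Cérou, F., Del Moral, P. and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. Henri Poincaré*, 47:629–649.

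Chopin, N., Iacobucci, A., Marin, J.-M., Mengersen, K., Robert, C. P., Ryder, R. and Schäfer, C. (2010). On particle learning. arXiv:1006.0554.

Chopin, N., Jacob, P. E. and Papaspiliopoulos, O. (2013). SMC$^2$: an efficient algorithm for sequential analysis of state space models. *J. R. Statist. Soc. B*, 75:397–426.

Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Fearnhead, P. (2002). Markov chain Monte Carlo, sufficient statistics, and particle filters. *J. Comput. Graph. Statist.*, 11:848–862.

Gilks, W. R. and Berzuini, C. (2001). Following a moving target. *J. R. Statist. Soc. B*, 63:127–146.

Harris, S. C. and Roberts, M. I. (2017). The many-to-few lemma and multiple spines. *Ann. Inst. Henri Poincaré*, 53:226–242.

Horn, R. A. and Johnson, C. R. (2013). *Matrix Analysis*, 2nd edn. Cambridge University Press.

Jacob, P. E. (2015). Sequential Bayesian inference for implicit hidden Markov models and current limitations. arXiv:1505.04321.

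Janson, S. (2004). Functional limit theorems for multitype branching processes and generalized Pólya urns. *Stoch. Process. Appl.*, 110:177–245.

Kantas, N., Doucet, A., Singh, S. S., Maciejowski, J. and Chopin, N. (2015). On particle methods for parameter estimation in state-space models. *Statist. Sci.*, 30:328–351.

Koskela, J., Jenkins, P. A., Johansen, A. M. and Spanò, D. (2024). Genealogical processes of non-neutral population models under rapid mutation. arXiv:2406.16465.

Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *J. R. Statist. Soc. B*, 44:226–233.

Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*, 20(79).

Poyiadjis, G., Doucet, A. and Singh, S. S. (2011). Particle approximations of the score and observed information matrix in state space models with application to parameter estimation. *Biometrika*, 98:65–80.

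Storvik, G. (2002). Particle filters for state-space models with the presence of unknown static parameters. *IEEE Trans. Signal Process.*, 50:281–289.

## Appendix A: Tools

From now on $\theta_0=0$, and $p_0$ denotes densities under this value. Bounds that hold w.o.p. may be combined over polynomially many indices. A martingale whose increments have conditional sub-Gaussian norms at most $\sigma_r$ is $\prec(\sum\sigma_r^2)^{1/2}$. When a bound known to hold w.o.p. is used inside a conditional expectation, the system is understood to be stopped at its first failure.

### A.1 The complete-data posterior

**Lemma 6.** *Let $S=s(\bar T+e)$, with $|e|$ below a small constant. The function $\Psi_e(\theta)=\phi(\theta)\cdot(\bar T+e)$ has a unique maximiser $\theta_e=\vartheta(e)+O(|e|^2)$, which is Lipschitz in $e$. The density $p(\theta|S)$ is at most $Cs^{d/2}e^{-cs|\theta-\theta_e|^2}$ and has mean $\theta_e+O(1/s)$. Its total variation distance from $\mathcal N(\theta_e,(sJ)^{-1})$ is $O(|e|+s^{-1/2})$. Finally,*
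$$\nabla\log B(S)=\Phi\vartheta(e)+O(|e|^2+1/s),\qquad\nabla^2\log B(S)=O(1/s).$$

*Proof.* Jensen's inequality gives $\Psi_0\le\ell$, so $0$ is the unique maximiser of $\Psi_0$. The score identities give $\nabla\Psi_0(0)=0$ and $\nabla^2\Psi_0(0)=-J$. Compactness and the implicit function theorem yield the claims on $\theta_e$, together with $\Psi_e(\theta)\le\Psi_e(\theta_e)-c|\theta-\theta_e|^2$ on $\Theta$. The remaining claims follow from Laplace's expansion at $\theta_e$, since the first two derivatives of $\log B$ are the posterior mean and covariance of $\phi(\theta)$. ∎

### A.2 The smoothing chain

Fix an interval $(a,\tau]$; we call $\tau$ the horizon. Let $\bar{\mathbb P}$ and $\bar{\mathbb E}$ refer to $p_0(x_{0:\tau}|y_{1:\tau})$. This is the law of a Markov chain with kernels $P_r$, which we let act on functions of paths. Put $P_{l,r}=P_{l+1}\cdots P_r$ and
$$h_r(x)=\frac{p_0(y_{r+1:\tau}|x_r=x)}{p_0(y_{r+1:\tau}|y_{1:r})}.$$
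By (H1), $h_r$ and the densities of $P_r$ lie between positive constants. Also $\bar{\mathbb E}(1/h_r)=1$. The chain forgets exponentially in both time directions (Cappé et al., 2005, Section 4.3). Hence a centred sum of bounded functions of consecutive states is within $O(1)$ of a martingale with bounded increments, and Hoeffding's inequality applies to it from any starting point.

Let $\chi_r=g_0(y_r|x_r)h_r(x_r)/p_0(y_r|y_{1:r-1})$ for Storvik's filter, and $\chi_r=h_{r-1}(x_{r-1})$ for particle learning. Let $\Delta_r$ be the increments of the martingale $\bar{\mathbb E}(S_\tau|x_{0:r})$. They are bounded functions of $(x_{r-1},x_r)$. Define
$$\gamma_r=\bar{\mathbb E}\chi_r\ge1,\qquad\Gamma_r=\bar{\mathbb E}\Delta_r\Delta_r^\top,\qquad\beta_r=\overline{\mathrm{Cov}}(\chi_r,S_\tau-S_a),$$
$$Y_{r,s}=\bar{\mathbb E}(S_s-S_r)-(s-r)\bar T .$$

**Lemma 7.** *Let $a\le r<s\le\tau$. Given $y_{1:a}$, the vector $Y_{r,s}$ and the sums over $l\in(r,s]$ of $\gamma_l-\gamma$, $\Gamma_l-\Gamma$ and $\beta_l-\beta$ have sub-Gaussian norm $O(\sqrt{s-r})$. Moreover, uniformly in $x_r$ and $\theta$,*
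$$\log\bar{\mathbb E}\big[e^{\phi(\theta)\cdot(S_s-S_r)}\big|x_r\big]=\phi(\theta)\cdot Y_{r,s}-\frac{s-r}2|\theta|_I^2+O\Big\{|\theta|+|\theta|^2\Big|\sum_{l}(\Gamma_l-\Gamma)\Big|+(s-r)|\theta|^3\Big\}. \tag{4}$$

*Proof.* By forgetting, changing $y_j$ changes the $l$th summand by $O(e^{-c|j-l|})$. The conditional mean of that summand is $O(e^{-c(l-a)}+e^{-c(\tau-l)})$. We then use McDiarmid's inequality for uniformly ergodic chains (Paulin, 2015): a function with coordinate oscillations $c_j$ has, after centring, sub-Gaussian norm $O\{(\sum c_j^2)^{1/2}\}$. Applied to the chain of true states and observations, it gives the first claim.

For (4), put $z=\phi(\theta)$ and $\Gamma_l'=P_l(\Delta_l\Delta_l^\top)$. Write $\sum(\Gamma'_l-\Gamma_l)=\sum\Delta'_l+O(1)$, where the $\Delta'_l$ are bounded martingale differences. Each factor
$$\exp\{z\cdot\Delta_l+\tfrac12z^\top(\Delta_l'-\Gamma'_l)z\}$$
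has conditional mean $e^{O(|z|^3)}$. The left side of (4) therefore equals
$$z\cdot\bar{\mathbb E}(S_s-S_r)+\tfrac12\sum z^\top\Gamma_lz+O\{|z|+(s-r)|z|^3\}.$$
To conclude, use $z\cdot\bar T=-|\theta|_J^2/2+O(|\theta|^3)$ and $z^\top\Gamma z=\theta^\top M\theta+O(|\theta|^3)$. ∎

### A.3 Tilted particle systems

In this subsection the data are fixed, and $\mathbb E$ is conditional on the algorithm up to time $r-1$. Divide the weights at time $r$ by $p_0(y_r|y_{1:r-1})$. Let $Q_rF(\xi)$ be the mean of $w\Lambda(F)$ given the parent $\xi$. Regarding $B$ as a function of the path, (H2) gives
$$Q_r(h_rF/B)=h_{r-1}(P_rF)/B. \tag{5}$$

For positive path functions $v_r$, which we call a *tilt*, define
$$\nu_r(F)=\frac{m_r(h_rv_rF)}{m_r(h_rv_r)},\qquad\Xi^i(F)=\frac{w^i\Lambda^i(h_rv_rF)}{m_{r-1}Q_r(h_rv_r)},\qquad X^i=\Xi^i(1).$$
The $\Xi^i$ are conditionally i.i.d., and $\mathbb EX=1$. Writing $\bar X_r$ for the average of the $X^i$, we have
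$$\nu_r=\frac{\sum_i\Xi^i}{\sum_iX^i},\qquad\hat Z_rm_r(h_rv_r)=\hat Z_{r-1}m_{r-1}Q_r(h_rv_r)\,\bar X_r. \tag{6}$$
Suppose that $v_r$ is $1/B(S_r)$ times a fixed function of an initial segment of the path. Then $Q_r(h_rv_r)=h_{r-1}v_{r-1}$ and $\mathbb E\Xi=\nu_{r-1}P_r$, by (5). We call such a tilt *exact*.

Let $\tilde\chi_r$ be the density of $\mathbb E(X\Xi)$ with respect to $\mathbb E\Xi$.

**Lemma 8.** *Suppose that $c\le X\le C$.*

*(i) For bounded $F$,*
$$\mathbb E\nu_r(F)=(\mathbb E\Xi)\Big[F\Big\{1+\frac{\mathbb EX^2-\tilde\chi_r}N+O(N^{-2})\Big\}\Big].$$

*(ii) If $F(\xi,\xi')\ge0$ and $\Xi^{\otimes2}(F)=0$ almost surely, then*
$$\mathbb E\nu_r^{\otimes2}(F)=(\mathbb E\Xi)^{\otimes2}\Big[F\Big\{1+\frac{3\mathbb EX^2-2\tilde\chi_r(\xi)-2\tilde\chi_r(\xi')}N+O(N^{-2})\Big\}\Big].$$

*(iii) If $|F|\le1$, then $\nu_r(F)-\mathbb E\Xi(F)$ has mean $O(1/N)$ and sub-Gaussian norm $O(N^{-1/2})$. If also $\mathbb E\Xi(F)=0$, then $\mathbb E\{\nu_r(F)^2\}=\mathbb E\{\Xi(F)^2\}/N+O(N^{-3/2})$.*

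*Proof.* By symmetry, the left sides of (i) and (ii) are $\mathbb E[\Xi^1(F)/\bar X_r]$ and $(1-1/N)\mathbb E[(\Xi^1\otimes\Xi^2)(F)/\bar X_r^2]$. Condition on the tagged terms and expand in $\bar X_r-1$ with a fourth-order remainder. The third and fourth moments are $O(N^{-2})$, and the first two give the stated coefficients. Part (iii) follows from (i), Hoeffding's inequality, and $1/\bar X_r=1+O(|\bar X_r-1|)$. ∎

Put $q=\lceil\log N\rceil^2$. We shall use the identity
$$\nu_{r-1}P_rF=\nu_{r-q}P_{r-q,r}F+\sum_{l=r-q+1}^{r-1}(\nu_l-\nu_{l-1}P_l)(P_{l,r}F). \tag{7}$$

**Lemma 9.** *Let $N^{-1/2}\le\varepsilon\le N^{-c}$, and consider a time interval of polynomial length. Suppose that on this interval alive paths satisfy $|e_r|+r^{-1/2}\le\varepsilon$. Suppose also that the tilt varies by a factor $1+O(\varepsilon)$ over the paths alive at a given time, and likewise over their one-step extensions.*

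*Then $c\le X\le C$. Except during the first $q$ steps,*
$$\tilde\chi_r=\chi_r+O_\prec(\varepsilon),\qquad\mathbb EX^2=\gamma_r+O_\prec(\varepsilon),\qquad\nu_{r-1}P_r\psi=\bar{\mathbb E}\psi+O_\prec(\varepsilon)$$
*for any given bounded function $\psi$ of $(x_{r-1},x_r)$.*

*Proof.* By Lemma 6, one step changes $B$ by a factor $1+O(\varepsilon)$. Hence $\mathbb E\Xi=\{1+O(\varepsilon)\}\nu_{r-1}P_r$. The last claim follows from (7), Lemma 8(iii) and forgetting.

For either algorithm, $w^i\Lambda^i(h_r)=\chi_r\{1+O(|\theta^i|)\}$. Therefore
$$X^i=\nu_{r-1}(1/h_{r-1})\,\chi_r\{1+O(\varepsilon+|\theta^i|)\},$$
and the first factor is $1+O_\prec(\varepsilon)$. The density $\tilde\chi_r$ averages this expression over $\theta^i$, under a law bounded by $Cp(\theta|S_{r-1})$. The mean of $|\theta^i|$ under that law is $O(\varepsilon)$. Finally, $\mathbb EX^2=(\mathbb E\Xi)(\tilde\chi_r)$. ∎

## Appendix B: Proof of Proposition 4

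The proof compares two quantities. A population that stays within a given distance of the truth can lose only a limited amount of likelihood. A path that reaches that distance is less probable than this loss can make up for.

### B.1 The initial period

Let $s_0=\lfloor Ne^{-\sqrt{\log N}}\rfloor$ and $L=(\log\log N)^2$. We show that, with probability tending to one,
$$\hat Z_{s_0}\ge N^{-d},\qquad|e_{s_0}|\le s_0^{-1/2}\log^2N\ \text{ for all alive paths.} \tag{8}$$

Take horizon $s_0$, and let $\mathcal A$ be the set of paths with $|S_r-r\bar T|^2\le Lr$ for all $r\le s_0$. For the true path, both $S_r-r\bar T$ and its conditional mean given $y_{1:r}$ are within $O(1)$ of martingales with bounded increments. The law of the iterated logarithm applies to each. In particular, $\bar{\mathbb P}(\mathcal A)\to1$ in probability.

For any fixed $\eta>0$ we also have, with probability tending to one,
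$$|\ell_s(\theta)-s\ell(\theta)|\le L+\eta s|\theta|^2\qquad(s\le s_0,\ \theta\in\Theta).$$
For small $\theta$ this follows from (4) with horizon $s$. Elsewhere it follows from the uniform convergence of $\ell_s/s$.

Both $\ell(\theta)$ and $\phi(\theta)\cdot\bar T$ lie between $-C|\theta|^2$ and $-c|\theta|^2$. Consider $r\le s\le s_0$ and a path obeying the constraints of $\mathcal A$ up to time $r-1$. Gaussian integration gives $1/B(S_r)\le e^{CL}(r+1)^{d/2}$ and
$$Q_{r+1}\cdots Q_s1\le\frac C{B(S_r)}\int p(\theta)e^{\phi(\theta)\cdot S_r+\ell_s(\theta)-\ell_r(\theta)}d\theta\le e^{CL}\Big(\frac{r+1}{s+1}\Big)^{d/2}.$$

Condition on such data, and put $F_r=h_r\bar{\mathbb P}(\mathcal A|x_{0:r})/B$. By (5), $W_r=\hat Z_rm_r(F_r)$ is a martingale starting at $\bar{\mathbb P}(\mathcal A)$. The process $\hat Z_rm_r(Q_{r+1}\cdots Q_s1)$ is a martingale as well. The conditional covariance of their increments is at most
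$$N^{-1}e^{CL}\{(r+1)/(s+1)\}^{d/2}\,\hat Z_{r-1}W_{r-1}.$$
Thus $k_s=(s+1)^{d/2}\mathbb E(\hat Z_sW_s)$ satisfies $k_s\le e^{CL}(1+N^{-1}\sum_{r<s}k_r)$. Since $e^{CL}s_0/N\to0$, it follows that $k_s\le2e^{CL}$.

In the same way, $\mathrm{Var}(W_{s_0})\le N^{-1}e^{CL}\sum_{r<s_0}k_r\to0$. Hence $W_{s_0}\to1$ in probability. As $F_{s_0}\le N^{d/2+o(1)}$, this proves the first part of (8).

For the second part, let $F$ be the indicator of $\{|e_{s_0}|>\frac12s_0^{-1/2}\log^2N\}$. Then
$$\mathbb E[\hat Z_{s_0}m_{s_0}(F)]=\int p(\theta)\,\bar{\mathbb E}[Fe^{\phi(\theta)\cdot S_{s_0}}]\,d\theta\le e^{-c\log^2N}.$$
To see this, use the bound on $\ell_{s_0}$ when $|\theta|>s_0^{-1/2}\log N$. Otherwise use the inequalities of Cauchy–Schwarz and Hoeffding, which give $\exp(C\log^2N-c\log^4N)$. If an alive path violates (8), then $m_{s_0}(F)\ge c/N$. Markov's inequality completes the proof of (8).

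### B.2 A shrinking region

Now take horizon $s_1$. Put $\eta=(1-\lambda)/10$, $\iota=\eta/2$ and
$$\omega_s=N^{\iota u/2}(s/s_0)^{1-\iota},\qquad\rho_s=(\omega_s/s)^{1/2}.$$
For $s_0\le s\le s_1$ we have $N^{-1/2-u}\le\rho_s\le N^{-1/2+u}$ and $\omega_s\le N^u$.

Let $\sigma$ be the first time $s\ge s_0$ at which some alive path has $|\vartheta(e_s)|_I>\rho_s$ or $|e_s|>K\rho_s$. The constant $K$ is chosen below. Under (8), $\sigma>s_0$. Since $K\rho_{s_1}=N^{-1/2-\iota u/4+o(1)}\le N^{-1/2-2\delta}$, we must show that $\sigma>s_1$.

Use the tilt $v\equiv1$, and define
$$R_s=\hat Z_{s_0}m_{s_0}(h_{s_0})\prod_{r=s_0+1}^s\frac{m_{r-1}Q_rh_r}{m_{r-1}h_{r-1}}.$$
By (6), $\hat Z_sm_s(h_s)=R_s\prod_{s_0<r\le s}\bar X_r$.

### B.3 The likelihood lost before exit

We claim that w.o.p., on the event (8),
$$\log R_s\ge-\frac{1+o(1)}{2(1-\iota)}\,\omega_s\qquad(s_0\le s\le\sigma\wedge s_1). \tag{9}$$

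Split time into blocks $(a,a+k]$, where $k=\lfloor N^{3/4}\rfloor$; the last may be shorter. On each block introduce a second tilt
$$v'_r=\frac{Q_{r+1}\cdots Q_{a+k}h_{a+k}}{h_r}=\int p(\theta|S_r)\,\bar{\mathbb E}\big[e^{\phi(\theta)\cdot(S_{a+k}-S_r)}\big|x_r\big]d\theta .$$
Up to time $\sigma$, Lemmas 6 and 7 give $v'_r-1\prec\sqrt k\,\rho_a\le N^{-1/8+u}$. Applying (6) to both tilts gives, within the block,
$$\frac{R_s}{R_a}=\frac{\nu_a(v'_a)}{\nu_s(v'_s)}\prod_{r=a+1}^s\frac{\bar X'_r}{\bar X_r},\qquad v'_{a+k}=1 .$$

The variables $X$ and $X'$ both have mean one and differ by $O_\prec(N^{-1/8+u})$. Hence $\log(\bar X'_r/\bar X_r)$ has conditional mean $\prec N^{-9/8+u}$ and sub-Gaussian norm $\prec N^{-5/8+u}$. Its partial sums up to $s_1$ are $o(1)$ w.o.p. An incomplete block also contributes $o(1)$.

It remains to sum $\log\nu_a(v'_a)$ over complete blocks. For $a<\sigma$, the posterior mean of $|\theta|^2_I$ along any alive path is at most $\{1+o(1)\}\rho_a^2$. Jensen's inequality and (4) give
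$$\log\nu_a(v'_a)\ge\bar\phi_a\cdot Y_{a,a+k}-\tfrac12\{1+o(1)\}k\rho_a^2,\qquad\bar\phi_a=\nu_a(\nabla\log B)=O(\rho_a).$$
The quadratic terms sum to the right side of (9).

For the linear terms we let the data be random again. Replace $\bar\phi_a$ by its version with horizon $a+q$. Replace $Y_{a,a+k}$ by
$$\mathbb E(S^*_{a+k}-S^*_{a+q}|y_{1:a+k+q})-\mathbb E(S^*_{a+k}-S^*_{a+q}|y_{1:a+q}),$$
where $S^*$ is computed from the true states. These changes cost $O(q\rho_a)=o(k\rho_a^2)$ per block.

The modified terms, multiplied by $1_{\{a<\sigma\}}$, are martingale differences. The filtration is generated by $y_{1:a+q}$ and the algorithm up to time $a$. Their sub-Gaussian norms are $O(\sqrt k\rho_a)$, so their sum is $\prec\sqrt{\omega_s}$. This proves (9).

### B.4 The probability of exit

One step changes $e_s$ by $O(1/s)=o(\rho_s)$. So if $\sigma=s>s_0$, then $\nu_s$ gives mass at least $c/N$ to the set $\mathcal E_s$ of paths satisfying
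$$\max\{|\vartheta(e_s)|_I,\ |e_s|/K\}=\rho_s+O(1/s).$$

By (5), $R_r\,\mathbb E\Xi(F/B)=R_{r-1}\nu_{r-1}(P_rF/B)$. Apply Lemma 8(i) repeatedly, backwards from $s$ to $s_0$, using Lemma 9 with $\varepsilon=N^{-1/2+2u}$. The errors in the exponent sum to $o(1)$. Conditionally on the data, we obtain
$$\mathbb E[R_s\nu_s(\mathcal E_s);\sigma\ge s]\le2\,\bar{\mathbb E}[Be^{U};\mathcal E_s],\qquad U=\frac1N\sum_{s_0<r\le s}(\gamma_r-\chi_r). \tag{10}$$

On $\mathcal E_s$ we have $\log B\le s|\vartheta(e_s)|_J^2/2+o(\omega_s)\le\omega_s/(1-\lambda)$. Also $|U|\le CN^u$ and $\bar{\mathbb P}(U>1)\le e^{-cN^{1-u}}$. The event $U>1$ therefore contributes at most $e^{-cN^{1-u}}$. It suffices to show that
$$\bar{\mathbb E}[B;\mathcal E_s]\le Ce^{-(1+\eta)\omega_s/2}. \tag{11}$$

The part of $\mathcal E_s$ where $|e_s|\ge K\rho_s/2$ has probability at most $e^{-cK^2\omega_s}$. It satisfies (11) once $K$ is large.

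On the remaining part, $|\vartheta(e_s)|_I\sim\rho_s$. Choose an $\eta\rho_s$-net, of bounded size, of the ellipsoid $|\theta|_I=(1+\eta)\rho_s$. Some point $\theta$ of the net has $|\theta-\vartheta(e_s)|_I\le3\eta\rho_s$. For that point,
$$\log B\le\phi(\theta)\cdot S_s+\frac s2|\theta-\vartheta(e_s)|_J^2+o(\omega_s)\le\phi(\theta)\cdot S_s+\frac{9\eta^2\omega_s}{2(1-\lambda)}+o(\omega_s).$$
By (4), $\log\bar{\mathbb E}e^{\phi(\theta)\cdot S_s}=-(1+\eta)^2\omega_s/2+o(\omega_s)$. Since $(1+\eta)^2-9\eta^2/(1-\lambda)>1+\eta$, this proves (11).

We have $1+\eta>1/(1-\iota)$. Markov's inequality and (9)–(11) therefore bound the probability of exit at time $s$, on the events already established, by $CNe^{-c\omega_s}$. The sum over $s\le s_1$ tends to zero.

Finally, $\sum_r\log\bar X_r\prec s_1/N$, so (9) gives $\log\hat Z_{s_1}\ge-N^{2u}$. The upper bound follows from Markov's inequality, because $\hat Z_{s_1}$ has unconditional mean one. ∎

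## Appendix C: Proof of Proposition 5

Take horizon $\tau$. Until the last paragraph, condition on data for which the sums in Lemma 7 are at most $\sqrt{s-r}\log N$. This holds w.o.p.

### C.1 Coalescence

Let $a'\in[a,\tau]$ be a time at which all alive paths have $|e_{a'}|\le2N^{-1/2-\delta}$. For the next $Nq$ steps, or until $\tau$, use the exact tilt $v_r=B(S_{a'})/B(S_r)$. Stop when an alive path violates
$$|S_r-S_{a'}-(r-a')\bar T|\le\sqrt N\log^3N. \tag{12}$$
We have $1/v_r=\int p(\theta|S_{a'})e^{\phi(\theta)\cdot(S_r-S_{a'})}d\theta$. Until the stopping time, Lemma 6 gives $v_r=1+O_\prec(N^{-\delta})$, so Lemma 9 applies.

Put $U_r=N^{-1}\sum_{a'<l\le r}(\gamma_l-\chi_l)$. By Hoeffding's inequality, $\bar{\mathbb E}(e^{2U_r}|x_{a'})\le C$. Let $F$ indicate that the left side of (12) exceeds half of its right side. Iterating Lemma 8(i), we find
$$\mathbb E[\nu_r(F);\text{ no stop before }r]\le2\sup_{x_{a'}}\bar{\mathbb E}(Fe^{U_r}|x_{a'})\le e^{-c\log^4N}.$$
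A stop at time $r$ forces $\nu_r(F)\ge c/N$. Hence (12) holds w.o.p. throughout.

Next suppose $a'+Nq\le\tau$, and take $F(\xi,\xi')=1\{S_{a'}(\xi)\ne S_{a'}(\xi')\}$. This function vanishes on pairs with the same parent. Iterating Lemma 8(ii) gives
$$\mathbb E[\nu_{a'+Nq}^{\otimes2}(F);\text{ no stop}]\le C\exp\Big(-\frac1N\sum_r\gamma_r\Big)\le Ce^{-q}.$$
The random variable on the left is either zero or at least $c/N^2$. So w.o.p. all paths alive at time $a'+Nq$ share the same value of $S_{a'}$.

Summing (12) over consecutive stretches moves $S_r-r\bar T$ by $O_\prec(n/\sqrt N)=o(aN^{-1/2-\delta})$. By induction, the hypothesis on $a'$ holds throughout $[a,\tau]$. We conclude that for $a+Nq\le r\le\tau$, all alive paths share one value of $e_a$, and their values of $S_r$ have diameter $\prec\sqrt N$.

### C.2 Decorrelation

From time $a+Nq$ onwards, use the exact tilt $v_r=1/B(S_r)$. Below, $r$ ranges over $(a+Nq+q,\tau]$, which omits $O_\prec(N)$ steps. Define
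$$\hat S_r=\bar{\mathbb E}(S_\tau|x_{0:r})-\bar{\mathbb E}(S_\tau-S_a)=S_r-\bar{\mathbb E}(S_r-S_a)+O(1).$$
Let $G_r$ and $V_r$ be the mean and covariance of $\hat S_r$ under $\nu_r$. At step $r$, write $D=\hat S_r-G_{r-1}$ and $\langle F\rangle=\nu_{r-1}P_rF$. Then $\langle D\rangle=0$ and $D\prec\sqrt N$.

Put $\bar S=\nu_{r-1}(S_{r-1})$ and $\bar e_r=\bar S/(r-1)-\bar T$. Define
$$\rho_r=|\bar e_r|+a^{-1/2}=O(N^{-1/2-\delta}),\qquad\phi_r=\nabla\log B(\bar S)=\Phi\vartheta(\bar e_r)+O(\rho_r^2).$$
By Lemma 6,
$$B(\bar S)/B(S_r)=1-\phi_r\cdot D+O_\prec(\rho_r+N\rho_r^2).$$
So Lemma 9 applies with $\varepsilon\prec N^{-\delta}$. Keeping the linear term in its proof gives
$$\tilde\chi_r=\kappa_r\chi_r\{1-\phi_r\cdot D+O_\prec(\rho_r+N\rho_r^2)\}, \tag{13}$$
where $\kappa_r=1+O_\prec(N^{-\delta})$ does not depend on the path. By Lemma 8(iii), the increments of $G_r$ and $V_r$ have sub-Gaussian norms $\prec1$ and $\prec\sqrt N$, respectively.

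We claim that
$$\langle\chi_rD\rangle\prec1,\qquad\sum_r\langle\chi_rD\rangle=n\beta+O_\prec(nN^{-\delta}),\qquad\langle\chi_rDD^\top\rangle=\gamma_rV_{r-1}+O_\prec(\sqrt N). \tag{14}$$

Let $\psi=\chi_r-\gamma_r$ and $D'=\hat S_r-G_{r-q}$. The difference $D-D'$ does not depend on the path and is $\prec1$. Since $\langle\psi\rangle\prec N^{-\delta}$, we get $\langle\chi_rD\rangle=\langle\psi D'\rangle+O_\prec(N^{-\delta})$.

Apply (7) to $\psi D'$, a function that is determined at time $r-q$. By forgetting,
$$P_{r-q,r}(\psi D')=(\hat S_{r-q}-G_{r-q})P_{r-q,r}\psi+\sum_{l=r-q+1}^r\bar{\mathbb E}(\psi\Delta_l|x_{r-q})=\beta_r+O(1/N).$$
Each of the other terms in (7) has sub-Gaussian norm $\prec1$ and conditional mean $\prec N^{-1/2}$. This proves the first claim. Summing over $r$, and grouping these terms by their index $l$, produces a martingale of size $\prec\sqrt n$. With Lemma 7, this proves the second claim.

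For the third, apply (7) to $\psi D'D'^\top$. The leading term is $\prec\sqrt N$, because $\hat S_r-\hat S_{r-q}=O(q)$ and $P_{r-q,r}\psi=O(e^{-cq})$. The other terms are $\prec N/\sqrt N$. Replacing $D'$ by $D$ costs $O_\prec(\sqrt N)$. Finally, $\langle DD^\top\rangle=V_{r-1}+\langle\Delta_r\Delta_r^\top\rangle$.

### C.3 Drift and noise

Insert (13) and (14) into Lemma 8. Recall that $D$ varies by $O(1)$ over the extensions of one parent. Conditionally on the past, we obtain
$$\mathbb E(G_r-G_{r-1})=\frac{\gamma_rV_{r-1}\phi_r-\langle\chi_rD\rangle}N+O_\prec\{N^{-\delta}(\rho_r+1/N)\}, \tag{15}$$
$$\mathbb E(G_r-G_{r-1})(G_r-G_{r-1})^\top=\gamma_rV_{r-1}/N+O_\prec(N^{-\delta}), \tag{16}$$
$$\mathbb E\nu_r(DD^\top)=V_{r-1}+\Gamma_r+O_\prec(N^{-\delta}).$$
Subtracting (16) from the last relation gives
$$\mathbb E(V_r-V_{r-1})=\Gamma_r-\gamma_rV_{r-1}/N+O_\prec(N^{-\delta}).$$
Sum over $r$. The boundary terms are $\prec N$, and the martingale part is $\prec\sqrt{nN}$. Since $n\ge N^{1+3u/4}/3$, we find
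$$\sum_r\gamma_rV_{r-1}/N=n\{\Gamma+O_\prec(N^{-\delta})\}. \tag{17}$$
This balance between simulation and resampling identifies both the feedback in (15) and the noise in (16).

We next freeze $\phi_r$. The drift in (15) is $\prec\rho_r+1/N$. The martingale part of $G_r$ and the data term $Y_{a,r}$ are $\prec\sqrt n$. Hence
$$\max_r|\bar e_r-e_a|\prec\frac{\sqrt n}a+\frac na\Big(|e_a|+\max_r\rho_r+\frac1N\Big).$$
As $n/a\le N^{-u/4}$, it follows that
$$\phi_r=\Phi\vartheta(e_a)+O_\prec\{N^{-\delta}(|e_a|+a^{-1/2}+1/N)\}.$$

Let $\mathcal M$ be the sum of the centred increments of $G_r$, stopped as agreed in Appendix A and set to zero for exceptional data. Sum (15), using (14) and (17). The omitted steps and the spread of the population contribute $O_\prec(\sqrt N)$, which is within the error allowed in (2). This gives (2) with $Y_{a,\tau}+\mathcal M$ in place of $\sqrt n\zeta$.

For (3), use (6) with the two exact tilts. The initial stretch contributes $O_\prec(1)$. Afterwards $B$ is constant across the population up to a factor $1+o(1)$. Each $\log\bar X_r$ has sub-Gaussian norm $O(N^{-1/2})$ and conditional mean $-(\gamma_r-1)/(2N)+O_\prec(N^{-1-\delta})$. Summation gives (3).

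Finally, let the data be random again, and condition on $\mathcal G_a$ only. Given $y_{1:\tau}$, the true states have law $\bar{\mathbb P}$. Hence $Y_{a,\tau}$ has mean $O(1)$ and, by the law of total variance, covariance $n(\Sigma-\Gamma)+o(n)$. The vector $\mathcal M$ is centred given the data, and has covariance $n\Gamma+o(n)$ by (16) and (17). Thus
$$\zeta=n^{-1/2}\{Y_{a,\tau}-\mathbb E(Y_{a,\tau}|\mathcal G_a)+\mathcal M\}$$
has the required properties. ∎

## Appendix D: Proofs of Theorems 1–3

### D.1 Stability at all later times

Take $u<\epsilon/4$; it will be reduced further where needed. Choose times $s_1=a_0<a_1<\cdots$ whose gaps $n_j$ satisfy the conditions of Proposition 5, with $a_k=t$ for some $k$. Put $\alpha_j=n_j/a_j$, so that $\sum_j\alpha_j^2=o(1)$. We work on the event of Proposition 4.

Call a window *bad* if the hypothesis of Proposition 5 holds at its start, but either $|\zeta_j|>N^{\delta/4}$ or one of the conclusions fails with the logarithmic factors replaced by $N^{\delta/4}$. Each window is bad with conditional probability $O(N^{-D})$, for every $D$. So w.o.p. no window starting before $N^5$ is bad.

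The indicators of later bad windows are dominated by independent Bernoulli variables. By the maximal inequality for their running averages, w.o.p. the bad windows before any time $a$ have total length at most $Ca/N^2$.

Let $e_\star=-(\mathrm{Id}-A)^{-1}\beta/N$. Since $\Phi^\top A=MJ^{-1}\Phi^\top$, we have $\vartheta(e_\star)=b/N$. Along an alive path put $E_j=a_j(e_{a_j}-e_\star)$. As long as the hypothesis of Proposition 5 holds, (2) reads
$$E_{j+1}=(\mathrm{Id}+\alpha_jA)E_j+\sqrt{n_j}\,\zeta_j+\mathcal R_j. \tag{18}$$
On bad windows $\mathcal R_j=O(n_j)$. On the others,
$$|\mathcal R_j|\le N^{-\delta/2}\alpha_j\big(|E_j|+\sqrt{a_j}+a_j/N\big).$$
For $a_j\ge N^5$ the noise is small enough to be absorbed in $\mathcal R_j$, and we set $\zeta_j=0$. Should the hypothesis fail at an earlier window, we take $\zeta_j$ to be an independent $\mathcal N(0,\Sigma)$ vector.

A product of two positive semidefinite matrices is diagonalisable with non-negative eigenvalues (Horn and Johnson, 2013, Section 7.6). We may therefore use a Euclidean norm in which $A$ is self-adjoint with spectrum in $[0,\lambda]$. Put $\Pi_{l,j}=\prod_{l\le i<j}(\mathrm{Id}+\alpha_iA)$. On each eigenspace, $\Pi_{l,j}=(a_j/a_l)^A\{1+o(1)\}$. Simultaneously in $j$,
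$$\sum_{l<j}\Pi_{l+1,j}\sqrt{n_l}\,\zeta_l\prec\sqrt{s_1}\,(a_j/s_1)^{\max(\lambda,1/2)}.$$

Fix $\bar\lambda\in(\max(\lambda,1/2),1)$. Subtract the last sum from $E_j$ and apply Gronwall's inequality. This gives
$$|E_j|\le Cs_1N^{-1/2-2\delta}(a_j/s_1)^{\bar\lambda}+Ca_jN^{-1-\delta/2}. \tag{19}$$
Here the bad windows contribute $O(a_j/N^2)$, by summation by parts and $\bar\lambda<1$.

The bound (19) implies $|e_{a_j}|\le N^{-1/2-\delta}$, which is the hypothesis for the next window. By induction, with probability tending to one, (19) holds for all $j$ and all alive paths.

### D.2 Theorems 1, 2(c) and 3

The window ending at $t$ is not bad w.o.p. The modes $\theta_{e_t}$ of the alive paths therefore differ by $O(N^{1/2+\delta/4}/t)=o(t^{-1/2})$. Lemma 6 gives Theorem 1.

The same lemma gives
$$\tilde\theta_t-b/N=\vartheta(m_t(E_k))/t+O(N^{-1-2\delta}+1/t). \tag{20}$$
Combine this with (19), taking $u$ small and $\bar\lambda$ close to $\max(\lambda,1/2)$. This proves the first claim of Theorem 2(c). For the second, fix $u$ and let $j\to\infty$ in (19). Within a window, $e_s$ changes by $O(N^4/s)$, which tends to zero. The same two bounds give the upper estimate in Theorem 2(b).

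For Theorem 3, sum (3) along an alive path. Bad windows contribute $O(t/N^2)$. At both endpoints, $|\log B(S_s)|\le C(sN^{-1-2\delta}+\log s)=o(t/N)$. Proposition 4 gives $\log\hat Z_{s_1}=o(t/N)$. Finally, $\log\{p(y_{1:t})/p_0(y_{1:t})\}=O_P(\log t)$.

### D.3 Theorem 2(a) and (b)

Now $t=O(N^2)$, so w.o.p. there are no bad windows before $t$. For $j\ge1$, replace $E_j$ by its average under $m_{a_j}$, which is $\mathcal G_{a_j}$-measurable. By the diameter bound, (18) remains valid with
$$|\mathcal R_j|\le CN^{-\delta/2}\alpha_j(|E_j|+\sqrt{a_j}).$$
The remainder in (20) is $o(t^{-1/2})$.

Write $E_j=E_j^++E_j^-$, where $E^+_j$ is the component with eigenvalues at least $1/2$. The noise propagated in the other directions is $\prec\sqrt{a_j}$. For a large constant $C_1$, let $l$ be the first index $j\ge1$ such that
$$|E_j^-|\le|E^+_j|+\sqrt{a_j}\log^{C_1}N .$$
Before $l$, the remainder is controlled by $|E^-_j|$. Gronwall's inequality then gives, for some $\lambda'<1/2$,
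$$|E_j^-|\le N^u\sqrt{s_1}(a_j/s_1)^{\lambda'}+\tfrac12\sqrt{a_j}\log^{C_1}N.$$
Hence $a_l\le N^{1+C_2u}$, where $C_2$ depends only on the model. Choose $u$ so that $C_2u<\epsilon/2$.

*Part (a).* Here $E^+=0$, and $E_j\prec\sqrt{a_j}$ for $j\ge l$. Solve (18) from $l$ to $k$. The initial condition and the remainders contribute $o(\sqrt t)$.

Put $\bar M=J^{-1/2}MJ^{-1/2}$. The map $J^{-1/2}\Phi^\top$ carries the action of $A$ to that of $\bar M$, and gives the noise covariance $\mathrm{Id}+o(1)$. The conditional covariance of the noise in $J^{-1/2}\Phi^\top E_k/\sqrt t$ therefore tends to
$$\int_0^1x^{-2\bar M}dx=(\mathrm{Id}-2\bar M)^{-1}.$$
Lyapunov's condition holds, since $\alpha_j\le N^{-u/4}$ and the $\zeta_j$ have polylogarithmic moments. The martingale central limit theorem and (20) give a Gaussian limit with covariance
$$J^{-1/2}(\mathrm{Id}-2\bar M)^{-1}J^{-1/2}=(J-2M)^{-1}=(I-M)^{-1}.$$

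*Part (b).* Put $w_j=\sqrt{a_l}\,(a_j/a_l)^{\lambda_-}\ge\sqrt{a_j}$ and $K=\max_{l\le j\le k}|E_j|/w_j$. On the first component, $\|\Pi_{j,j'}^{-1}\|\le w_j/w_{j'}$. Solve (18) backwards from $k$ for $E^+$, and forwards from $l$ for $E^-$. With the definition of $l$, this gives
$$K\le2|E_k^+|/w_k+O_\prec(1+N^{-\delta/2}K).$$
On the event $|E^+_k|\le w_k\log N$, we thus have $K\prec1$. The remainders are then negligible, and
$$a_l^{-1/2}\Big|E_l^++\sum_{j=l}^{k-1}\Pi_{l,j+1}^{-1}\sqrt{n_j}\,\zeta_j^+\Big|\le\frac{|E^+_k|}{w_k}+o(1). \tag{21}$$

Apply the functional $z^\top J^{-1/2}\Phi^\top$, where $z$ is a unit eigenvector of $\bar M$ with eigenvalue $\lambda_-$. Given $\mathcal G_{a_l}$, the first term on the left of (21) is fixed. The normalised sum is asymptotically Gaussian with variance $\int_1^{t/a_l}x^{-2\lambda_-}dx$. This variance is bounded away from zero, and it diverges when $\lambda_-=1/2$.

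Consequently $\mathbb P(|E^+_k|\le xw_k)\le Cx+o(1)$ for each fixed $x>0$. When $\lambda_-=1/2$, this probability tends to zero. In both cases $|E_k^+|/\sqrt t\to\infty$ in probability, because $w_k/\sqrt t=(t/a_l)^{\lambda_--1/2}$.

We also have $|E_k^+|\le2|AE_k|\le C|\vartheta(E_k)|$, and $b/N=O(t^{-1/2})$. Thus (20) gives the divergence. It also gives the lower estimate in (b), since $u$ can be taken arbitrarily small.

Finally, (4) and (H3) show that $\pi_t$ concentrates within $O_P(t^{-1/2})$ of $\theta_0$. By Theorem 1, $\hat\pi_t$ concentrates within the same distance of $\tilde\theta_t$. Their total variation distance therefore tends to one. ∎
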